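# The Minimax Rate of Nonconvex Federated Learning under Fat-Tailed Noise, Attained without Knowing the Tail Index

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradients in federated learning (FL) can be fat-tailed: their noise may have a finite moment only of some order $\alpha\in(1,2]$. For nonconvex objectives, Yang, Qiu and Liu proved the rate $\mathcal O((mKT)^{\frac{1-\alpha}{3\alpha-2}})$ with $m$ clients, $K$ local steps and $T$ rounds. However, their theorem needs many rounds, a bounded raw moment, and knowledge of $\alpha$. Later work relaxed the first two requirements, but left open the best rate under limited communication and the price of not knowing $\alpha$. We settle both questions with an algorithm called ClipSelect and a matching lower bound for all randomized algorithms. Specifically, once $T$ is at least logarithmic in $K$, we determine the minimax rate in $m$, $K$, $T$, smoothness, heterogeneity and noise level, up to a factor depending only on $\alpha$. ClipSelect attains it without knowing $\alpha$ or the noise level. Moreover, the rate contains an effect that is absent under finite variance: selecting among the clients' clipped trajectories can beat both minibatch and single-client methods by a factor of order $(\log m)^{\frac{2-\alpha}{4\alpha}}$.

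## 1 Introduction

In federated learning, clients train a common model on their own data and communicate only occasionally [2]. Most convergence analyses assume that the gradient noise has finite variance. Yang, Qiu and Liu [1] gave empirical evidence against this assumption and proposed the FAT-Clipping algorithms. Their main nonconvex result [1, Theorem 4] is the rate $\mathcal O((mKT)^{-1/(q+2)})$ for the gradient norm. Here and throughout,
$$q=\frac{\alpha}{\alpha-1},\qquad\text{so that}\qquad \frac1{q+2}=\frac{\alpha-1}{3\alpha-2}.$$

This exponent is optimal in the total number of samples [3], but two difficulties remain. i) The step-size condition of that theorem forces $T^\alpha\gtrsim(mK)^{2\alpha-2}$, which excludes the case where communication is scarce. Minibatch normalized methods [4, 6] cover this case, but gain nothing from moving locally. ii) All these methods are tuned with $\alpha$. Without such tuning, the rate established for one machine is $T^{-1/(2q)}$ [4, 5], and Liu and Zhou [5] asked whether $T^{-1/(q+2)}$ is possible. This leads to two questions: *1) What is the best rate under fat-tailed noise as a function of $m$, $K$ and $T$ separately? 2) Can it be attained when the tail index is unknown?*

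Let $L$ be the smoothness constant, $\Delta$ the initial gap, $\sigma$ the noise level, and $\tau\in[0,2L]$ the second-order heterogeneity. The value $\tau=2L$ places no restriction on the clients. Put $\ell=\min\{K,1+\ln m\}$. The answer to the first question is
$$\mathcal R=\sqrt{\frac{(\tau+L/K)\Delta}{T}}+\mathcal R_0+\min\{\mathcal R_1,\mathcal R_2,\mathcal R_3\},\tag{1}$$
where
$$\mathcal R_0=\Big(\frac{L\Delta\sigma^q}{mKT}\Big)^{\frac1{q+2}},\quad \mathcal R_1=\sqrt{\frac{L\Delta}T},\quad \mathcal R_2=\Big(\frac{L\Delta\sigma^q}{KT}\Big)^{\frac1{q+2}},\quad \mathcal R_3=\Big(\frac{L\Delta\sigma^2}{KT}\Big)^{\frac14}\Big(\frac K\ell\Big)^{\frac{2-\alpha}{4\alpha}}.$$

Our contributions are the following.

- We propose ClipSelect, which attains $\mathcal O(\mathcal R)$ under a central moment bound and uses neither $\alpha$ nor $\sigma$. A variant that uses no problem parameter attains $\mathcal O(T^{-1/(q+2)})$ on one machine. This answers the question of [5] for smooth objectives, with no logarithmic loss.
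- We prove the lower bound $\Omega(\min\{\mathcal R,\sqrt{L\Delta}\})$ for all randomized algorithms. The two bounds have no logarithmic gap. To our knowledge this is new even for $\alpha=2$.
- We identify the term $\mathcal R_3$. It shows that the better of the minibatch rate and the single-client rate is optimal for identical clients when $\alpha=2$, and is not optimal in general for any $\alpha<2$.

**Table 1.** Rates for the gradient norm in the nontrivial range $\mathcal R\le\sqrt{L\Delta}$. Bold rows are proved here.

| Method | Moment bound | Tuned with $\alpha$ | Rate |
|---|---|---|---|
| FAT-Clipping-PI [1] | raw | yes | $\mathcal O((mKT)^{-1/(q+2)})$ if $T^\alpha\gtrsim(mK)^{2\alpha-2}$ |
| Minibatch normalized SGD [4, 6] | central | yes | $\mathcal O(\mathcal R_0+\mathcal R_1)$ |
| Untuned normalized SGD, $m=K=1$ [4, 5] | central | no | $\mathcal O(T^{-1/(2q)})$ |
| **ClipSelect** | central | **no** | $\mathcal O(\mathcal R)$ |
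| **Lower bound** | central | allowed | $\Omega(\mathcal R)$ |

Section 2 discusses earlier work. Section 3 states the model and explains the two ideas behind the algorithm. Section 4 gives the algorithm and the theorems, and Section 5 concludes. All proofs are in the appendices.

## 2 Related work

Three lines of research bear on our results.

**1) Federated Learning:** For identical clients, convex objectives and finite variance, Woodworth et al. [8] showed that the better of a minibatch method and a single-machine method is optimal up to a factor $\log^2m$. They conjectured that this factor can be removed. Our theorems address the nonconvex analogue of that conjecture, not the conjecture itself. Patel et al. [9] obtained the first term of (1) with exact gradients, together with a lower bound for zero-respecting algorithms. Tovmasyan et al. [10] analyze a nonconvex variant of SCAFFOLD under finite variance, with lower bounds specific to that method. Our drift correction is the one used in DANE and SCAFFOLD [11, 12].

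**2) Heavy-Tailed Noise in Learning:** Zhang et al. [3] found the optimal sample exponent using clipping. Hübler et al. [4] and Liu and Zhou [5] obtained the optimal dependence on $L$, $\Delta$ and $\sigma$ using normalization. Fradin et al. [7] treat stronger smoothness models, and also obtain $T^{-1/(2q)}$ when the tail index is unknown. Distributed methods include [1, 6, 13]. The closest is that of Wang, Liu and Luo [6], which has optimal sample complexity and uses $\tilde{\mathcal O}(L\Delta/\epsilon^2)$ rounds on a well-connected network to reach accuracy $\epsilon$.

Our lower bound builds on the chain functions of Carmon et al. [14], the randomly revealing oracles of [3, 15], the round-by-round progress count of [8], and the odd/even splitting of [9, 16]. What we add is to replace each coordinate of the chain by a block, whose width is tuned to $\log m$.

**3) Adaptation to Unknown Parameters:** Choosing among candidates by estimated gradient norm goes back to Ghadimi and Lan [17], and the median of means to Nemirovski and Yudin [18]. Attia and Koren [19] combine validation with grid search to match tuned SGD up to logarithmic factors. A similar search over batch sizes is a natural approach under fat tails, but dividing the budget among the grid points costs logarithmic factors. We avoid this loss by letting all grid points share one trajectory.

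## 3 Clipping and selection in federated learning

This section fixes the model and then motivates the algorithm. The motivation is informal and is not used in the proofs.

**1) Problem Statement:** We seek an approximately stationary point of
$$f(x)=\frac1m\sum_{i=1}^mf_i(x),\qquad x\in\mathbb R^d,$$
starting from $x_1$. Client $i$ has an oracle that answers a query $x$ with $g_i(x,\xi)$, using a fresh independent sample $\xi$. In each of $T$ rounds, each client makes at most $K$ queries. A query may depend on shared randomness, on all answers from earlier rounds, and on that client's earlier answers in the current round. The output $\hat x$ may depend on everything observed. This is the intermittent communication model of [8].

**2) Clipping as Importance Sampling:** Clipping at level $\lambda$ can be written as
$$\operatorname{clip}_\lambda(v)=v/w(v),\qquad w(v)=\max\{1,\|v\|/\lambda\}.$$
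If $v$ has law $P$, then $\operatorname{clip}_\lambda(v)$ is biased. Under the tilted law $dQ=w\,dP/\mathbb E_Pw$, however,
$$\mathbb E_Q\operatorname{clip}_\lambda(v)=\mathbb E_Pv\,/\,\mathbb E_Pw,$$
so the mean has exactly the right direction. When a trajectory is clipped only $\mathcal O(\log m)$ times, an outcome that is typical under $Q$ has probability at least $m^{-\mathcal O(1)}$ under $P$. With suitable constants, some client behaves as though clipping caused no bias. The server can find that client by validation, and this produces $\mathcal R_3$.

**3) Sharing the Budget among Accuracies:** A successful step at target accuracy $\epsilon$ lowers $f$ by about $\epsilon^2/L$. Suppose it is given the fraction $\epsilon^2/(L\Delta)$ of all samples. Its cost is then proportional to its progress, with the same ratio for every $\epsilon$. Total progress is at most $\Delta$, so we can keep halving $\epsilon$ along one trajectory and pay for the budget only once. This rule does not involve $\alpha$ or $\sigma$.

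## 4 The ClipSelect algorithmic framework

### 4.1 The ClipSelect algorithm

A *$k$-round estimate* of $\nabla f(x)$ is the average of the $mKk$ answers obtained when all clients query $x$ for $k$ rounds.

A *knockout* takes points $z_a,\dots,z_b$ and budgets $\omega_a,\dots,\omega_{b-1}$. The first holder is $z_b$. For $j=b-1,\dots,a$, match $j$ forms fresh $\omega_j$-round estimates at $z_j$ and at the holder. The point whose estimate has the smaller norm becomes the holder. The last holder is returned.

Let $n$ be the largest power of $4$ with $30n\le T$, and put
$$\bar J=\max\{1,\min\{K/4,\,L/\tau\}\},\qquad \epsilon_j=2^{-j}\sqrt{L\Delta},\qquad \omega_j=\max\{1,n4^{-j}\}\quad(j\ge0),$$
with $L/0=\infty$ and $\omega_{-1}=n$. Let $\bar\jmath$ be the largest $j$ with $4^j\le n\bar J$. The algorithm passes through *levels* $j=0,\dots,\bar\jmath$, each made of *phases*. A phase either *moves* the current point, or leaves it in place and *reports* a candidate. Level $j$ uses global phases if $4^j\le n$, and local phases otherwise.

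**Algorithm 1: ClipSelect** (inputs $x_1,L,\Delta,\tau$)

1. Set $x=x_1$ and $z_{-1}=z_0=\dots=z_{\bar\jmath}=x_1$.
2. For $j=0,\dots,\bar\jmath$, run phases of level $j$. End the level after the first phase at which at least half of its phases have been reports. Then let $z_j$ be a uniformly random report of this level.
3. Abandon Step 2 if the next phase would bring its total above $24n$ rounds.
4. Output the winner $\hat x$ of the knockout on $z_{-1},\dots,z_{\bar\jmath}$ with budgets $\omega_j$.

**Algorithm 2: Global phase** at $x$, with $\epsilon=\epsilon_j$ ($\omega_j$ rounds)

1. Form an $\omega_j$-round estimate $\hat g$ of $\nabla f(x)$.
2. If $\|\hat g\|\le2\epsilon$, report $x$. Otherwise move to $x-\frac\epsilon L\,\hat g/\|\hat g\|$.

A local phase uses $\epsilon=\epsilon_j$ and
$$J=\frac{4^j}n,\quad H=\max\{J,\ell\},\quad \lambda=\frac{60K\epsilon}{\sqrt{JH}},\quad r=\frac{J\epsilon}L,\quad B=\Big\lfloor\frac K{2J}\Big\rfloor,\quad K'=\Big\lfloor\frac K4\Big\rfloor,\quad m_0=\lfloor m^{1/3}\rfloor.$$

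**Algorithm 3: Local phase** at $x$ (three rounds)

1. *Anchor.* Form a one-round estimate $\hat g$ of $\nabla f(x)$. A *corrected gradient* of client $i$ at $y$ is $g_i(y,\xi)-g_i(x,\xi')+\hat g$, computed from two fresh queries.
2. *Clip.* Each client $i\le m_0$ starts at $y=x$ and performs $J$ steps. In a step it draws $B$ corrected gradients at $y$, clips each at level $\lambda$, and takes their average $u$. If $\|u\|\le50\epsilon$, it *stays*. Otherwise it *advances* to $y-\frac\epsilon L\,u/\|u\|$. It returns its endpoint $y_i$ and the location $y_i'$ of a uniformly random stay, with $y_i'=x$ if it never stayed.
3. *Validate.* Assign to each $i\le m_0$ its own $m_0$ teams of $m_0$ clients, all disjoint. Each member draws $K'$ corrected gradients at $y_i'$. It also draws one at each point $x+\frac{k-1/2}{K'}(y_i-x)$, $k=1,\dots,K'$. A team estimates $N_i=\|\nabla f(y_i')\|$ by the norm of the average of its draws of the first kind. It estimates $D_i=(f(x)-f(y_i))/r$ by the inner product of $(x-y_i)/r$ with the average of its draws of the second kind. Let $\hat N_i,\hat D_i$ be the medians over the teams.
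4. *Select.* If some $\hat D_i\ge2\epsilon$, move to such a $y_i$. Otherwise, if some $\hat N_i\le104\epsilon$, report such a $y_i'$. Otherwise make the *null move* from $x$ to $x$.

No client makes more than $K$ queries in a round.

### 4.2 Convergence analysis of ClipSelect

**Assumption 1 (Smoothness and Initial Gap).** Each $\nabla f_i$ is $L$-Lipschitz, and $f(x_1)-\inf f\le\Delta$, where $L,\Delta>0$.

**Assumption 2 (Bounded Central $\alpha$-Moment).** For some $\alpha\in(1,2]$ and all $i,x$, we have $\mathbb Eg_i(x,\xi)=\nabla f_i(x)$ and $\mathbb E\|g_i(x,\xi)-\nabla f_i(x)\|^\alpha\le\sigma^\alpha$.

**Assumption 3 (Second-Order Heterogeneity).** Each $\nabla f_i-\nabla f$ is $\tau$-Lipschitz, where $0\le\tau\le2L$.

Assumption 1 implies Assumption 3 with $\tau=2L$. The unbiased oracle of [1], with $\mathbb E\|g_i\|^\alpha\le G^\alpha$, satisfies Assumption 2 with $\sigma=2G$. Below, $C$ denotes a constant that depends only on $\alpha$ and may change from line to line.

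**1) Convergence Rates of ClipSelect:**

**Theorem 1 (Convergence Rate in the Nonconvex Case).** *Under Assumptions 1–3, if $T\ge120\log_2(2\bar J)$, then ClipSelect uses at most $T$ rounds and*
$$\mathbb E\|\nabla f(\hat x)\|\le C\big(\mathcal R+\sigma(mKT)^{-1/q}\big).$$
*In particular, $\mathbb E\|\nabla f(\hat x)\|\le C\mathcal R$ whenever $\mathcal R\le\sqrt{L\Delta}$.*

The range $\mathcal R>\sqrt{L\Delta}$ is trivial, because $\|\nabla f(x_1)\|\le\sqrt{2L\Delta}$. For $\tau=2L$ the condition on $T$ is just $T\ge120$.

**Corollary 1 (Second Moment and High Probability).** *Under Assumptions 1–3, let $k\ge1$ be an integer, $\mathcal R\le\sqrt{L\Delta}$, and $T\ge\max\{4k^2,\,242k\log_2(2\bar J)\}$. Selecting among $k$ runs of ClipSelect, within $T$ rounds in total and without using $\alpha$ or $\sigma$, gives*
$$\Pr\big(\|\nabla f(\hat x)\|>Cku\,\mathcal R\big)\le u^{-k}\qquad\text{for all }u\ge1.$$
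*Thus $k=3$ gives $\mathbb E\|\nabla f(\hat x)\|^2\le C\mathcal R^2$, and $k=\lceil\ln(1/\delta)\rceil$ gives $\|\nabla f(\hat x)\|\le Ck\mathcal R$ with probability at least $1-\delta$.*

**Corollary 2 (No Known Parameters).** *There is an algorithm that uses only $x_1,m,K,T$ and, under Assumptions 1 and 2, satisfies*
$$\mathbb E\|\nabla f(\hat x)\|=\mathcal O\Big(T^{-1/2}+(mKT)^{-\frac{\alpha-1}{3\alpha-2}}\Big)$$
*for all $T\ge T_0(L,\Delta)$. The implied constant depends only on $L,\Delta,\sigma,\alpha$.*

**Remark 1.** With its prescribed learning rates, the step-size condition of [1, Theorem 4] reads $L/T\le(mKT)^{-2/(q+2)}$. In that range, Corollary 1 gives the same order for the squared gradient norm, under a weaker noise assumption and with no knowledge of $\alpha$. For $m=K=1$, Corollary 2 lowers the parameter-free sample complexity of [4, 5] from $\epsilon^{-2q}$ to $\epsilon^{-(q+2)}$. At $\alpha=1.1$, this is a change from $\epsilon^{-22}$ to $\epsilon^{-13}$.

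**2) A Matching Lower Bound:**

**Theorem 2 (Convergence Rate Lower Bound).** *There is an absolute constant $c>0$ with the following property. Let $m,K,T\ge1$, $L,\Delta>0$, $\sigma\ge0$, $\alpha\in(1,2]$ and $\tau\in[0,2L]$, with $\tau=0$ if $m=1$. For every randomized algorithm, even one that knows these parameters, there is a finite-dimensional instance satisfying Assumptions 1–3 on which*
$$\mathbb E\|\nabla f(\hat x)\|\ge c\min\{\mathcal R,\sqrt{L\Delta}\}.$$

Hence, for $T\ge120\log_2(2\bar J)$, the dimension-free minimax error is $\min\{\mathcal R,\sqrt{L\Delta}\}$ up to a factor depending only on $\alpha$.

**Remark 2.** For $\alpha=2$ we have $\mathcal R_3=\mathcal R_2$, so $\log m$ disappears from the rate. For $\alpha<2$, take $\tau=0$, $K\ge1+\ln m$ and $\sigma=K^{1/q}\mathcal R_1$. Then $\mathcal R_2=\mathcal R_1$, so the minibatch and single-client rates are both of order $\mathcal R_1$. The minimax rate is instead of order
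$$\mathcal R_3=\mathcal R_1\,(1+\ln m)^{-\frac{2-\alpha}{4\alpha}}.$$
The nonconvex analogue of the conjecture in [8] is therefore true for $\alpha=2$ and false for every $\alpha<2$. At the other extreme $\ell=K$, the term $\mathcal R_3$ equals the finite-variance rate $(L\Delta\sigma^2/(KT))^{1/4}$ for every $\alpha$.

## 5 Conclusions and future work

We determined the minimax rate of smooth nonconvex FL under fat-tailed noise, and showed that not knowing the tail index or the noise level costs only a constant factor. Several limitations remain. We do not treat the strongly convex results of [1], partial participation, or $T<120\log_2(2\bar J)$. Our upper-bound constant grows as $\alpha\to1$. The lower bound uses high dimension and a general unbiased oracle, and does not cover models in which a sample can be reused at several points. The constants were chosen for ease of proof, and we report no experiments.

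## Appendix A: Proofs for ClipSelect

### A.1 Auxiliary lemmas

Put $\gamma=(1+\alpha)/2\in(1,\alpha)$. We use the vector von Bahr–Esseen inequality [4, Lemma 10]: for martingale differences $\zeta_k$ in $\mathbb R^d$ and $a\in[1,2]$,
$$\mathbb E\Big\|\sum_k\zeta_k\Big\|^a\le2\sum_k\mathbb E\|\zeta_k\|^a.\tag{2}$$
In particular, an average of $N$ independent centered vectors with $L^\alpha$ norms at most $s$ has $L^\alpha$ norm at most $2sN^{-1/q}$.

**Lemma 1 (Running Averages).** *Let $W_s\ge0$ be adapted, with $\mathbb E[W_s^\gamma\mid\mathcal F_{s-1}]\le a^\gamma$. Then $\Pr(\sup_s\frac1s\sum_{k\le s}W_k>1/4)\le Ca^\gamma$.*

*Proof.* We may assume $a\le1/8$. Put $D_k=W_k-\mathbb E[W_k\mid\mathcal F_{k-1}]$ and $S_s=\sum_{k\le s}D_k/k$. The conditional means are at most $1/8$, and $\frac1s\sum_{k\le s}D_k=S_s-\frac1s\sum_{k<s}S_k$. So the event forces $\sup_s|S_s|>1/16$. By Doob's inequality and (2), this has probability at most $2\cdot16^\gamma\sum_k(2a/k)^\gamma$. ∎

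**Lemma 2 (Knockout).** *Let $E_i$ be the sum of the norms of the two estimation errors in match $i$, with $E_b=0$. Then $\mathbb EE_i\le4\sigma(mK\omega_i)^{-1/q}$, and the winner satisfies, for all $j$ simultaneously,*
$$\|\nabla f(\hat x)\|\le\|\nabla f(z_j)\|+\sum_{i\le j}E_i.$$

*Proof.* The first claim follows from (2). The gradient norm of the winner of match $i$ exceeds the smaller of the two competing gradient norms by at most $E_i$. Apply this to matches $j,j-1,\dots,a$. ∎

### A.2 Analysis of one phase

Define $\nu_j=\sigma(4^j/(mKn))^{1/q}$ and
$$\theta_j=\begin{cases}\nu_j/\epsilon_j&\text{at a global level},\\ (\sigma/\epsilon_j)\,J^{1/2}H^{1/2-1/\alpha}K^{-1/q}&\text{at a local level}.\end{cases}$$

Consider a local phase and write $\theta=\theta_j$. We have $4\le J\le K/4$, $H\le K$ and $J\le L/\tau$. Hence $\lambda\ge120\epsilon$, $B\ge K/(4J)$ and $\tau r\le\epsilon$. Put $e_0=\|\hat g-\nabla f(x)\|$ and
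$$\varphi_i(y)=f_i(y)+\langle\hat g-\nabla f_i(x),y\rangle.$$
Given $\hat g$, a corrected gradient of client $i$ at $y$ has mean $\nabla\varphi_i(y)$, and its noise has $L^\alpha$ norm at most $2\sigma$. All queries of the phase satisfy $\|y-x\|\le r$. On this ball,
$$\|\nabla\varphi_i(y)-\nabla f(y)\|\le\tau\|y-x\|+e_0\le\epsilon+e_0.\tag{3}$$
Call the run of client $i$ *good* if $\varphi_i(x)-\varphi_i(y_i)\ge6r\epsilon$ or $\|\nabla\varphi_i(y_i')\|\le100\epsilon$.

**Lemma 3 (Some Clipped Run Is Good).** *Given the past and $\hat g$, the probability that none of the $m_0$ runs is good is at most $C\theta^\alpha$.*

*Proof.* We may assume $\theta\le10^{-3}$. Put $p=(2\sigma/\lambda)^\alpha$. The definitions give
$$p\le\theta^\alpha H/K\le\theta^\alpha,\qquad \lambda^2p/B\le C\theta^\alpha\epsilon^2.\tag{4}$$
Fix a client and let $P$ be the law of its run. At a step taken from $y$, write $\mu=\nabla\varphi_i(y)$ and $\bar\mu=\operatorname{clip}_\lambda(\mu)$. Write a draw as $v=\mu+\zeta$, and put $w=w(v)$ and $\bar v=v/w$.

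*Step 1: the tilted law.* Define a law $Q$ of the run step by step. If $H>J$ and $\|\mu\|\le\lambda/2$, the $B$ draws of the step are independent, each with density $w/\mathbb E_Pw$ relative to its original conditional law. All other randomness keeps its original conditional law. Let $Y\ge0$ be the sum of $\ln w$ over the tilted draws. The laws $P$ and $Q$ are equivalent, and $dP/dQ\ge\exp(-Y)$ because $\mathbb E_Pw\ge1$.

*Step 2: one step under $Q$.* All expectations in this step are conditional on the earlier steps. Put $A=\max\{\|\bar\mu\|,\epsilon\}$, and call the step *accurate* if $\|u-\bar\mu\|\le A/2$. We claim that
$$Q(\text{the step is inaccurate})\le C\theta^\alpha\,\frac{\epsilon}{\max\{\|\mu\|,\epsilon\}}.\tag{5}$$

Suppose first that $\|\mu\|\le\lambda/2$, so that $\bar\mu=\mu$. On $\{w>1\}$ we have $w\le2\|\zeta\|/\lambda$. Therefore
$$\mathbb E_P(w-1)\le\mathbb E_P[w^\alpha\mathbf 1_{w>1}]\le4p,\qquad \mathbb E_P[w\ln w]\le\frac{4p}{\alpha-1}.\tag{6}$$
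Clipping is a projection onto a ball, so $\|\bar v-\mu\|\le\min\{\|\zeta\|,2\lambda\}$ and $\mathbb E_P\|\bar v-\mu\|^2\le2\lambda^2p$. There are two cases.

- If $H=J$, the step is not tilted. By (4) and (6), $\|\mathbb E_Q\bar v-\mu\|\le\lambda\mathbb E_P(w-1)\le240\theta^\alpha\epsilon\le A/4$.
- If $H>J$, then $\mathbb E_Q\bar v=\mu/\mathbb E_Pw$, so $\|\mathbb E_Q\bar v-\mu\|\le4p\|\mu\|\le A/4$. Also $\mathbb E_Q\|\bar v-\mu\|^2\le2\lambda^2p+4\lambda^2\mathbb E_P(w-1)\le18\lambda^2p$.

In both cases, Chebyshev's inequality and (4) bound the probability of inaccuracy by $C\theta^\alpha\epsilon^2/A^2$. This gives (5).

Suppose now that $\|\mu\|>\lambda/2$. The step is not tilted, and $A>\lambda/2$. Since $w(\cdot)$ is $1/\lambda$-Lipschitz,
$$\|\bar v-\bar\mu\|\le\frac{\|\zeta\|}{w(\mu)}+\|\bar v\|\frac{|w(v)-w(\mu)|}{w(\mu)}\le\frac{2\lambda\|\zeta\|}{\|\mu\|}.$$
The left side is also at most $2\lambda$. So the bias is at most $4\lambda p^{1/\alpha}\le A/4$, and
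$$\mathbb E_Q\|\bar v-\bar\mu\|^2\le4\lambda^2p\,(\lambda/\|\mu\|)^\alpha\le8\lambda^3p/\|\mu\|.$$
Chebyshev's inequality and (4) now give the bound $C\theta^\alpha\epsilon^2/(\lambda\|\mu\|)$, which again implies (5).

*Step 3: the run under $Q$.* Let $X$ be the sum of $1+\|\mu\|/\epsilon$ over the inaccurate steps. By (5), $\mathbb E_QX\le C\theta^\alpha J$. We record three facts.

- At an accurate advance, $\|\bar\mu\|>100\epsilon/3$ and the angle between $u$ and $\mu$ is at most $\pi/6$. By smoothness, $\varphi_i$ falls by at least $(\frac{\sqrt3}2\cdot\frac{100}3-\frac12)\epsilon^2/L\ge25\epsilon^2/L$.
- At an inaccurate advance, $\varphi_i$ rises by at most $(1+\|\mu\|/\epsilon)\epsilon^2/L$.
- At an accurate stay, $\|\bar\mu\|\le100\epsilon<\lambda$, so $\|\mu\|\le100\epsilon$.

If there are at least $J/2$ advances and $X\le J/4$, then at least $J/4$ advances are accurate. The total decrease is then at least $(25-1)J\epsilon^2/(4L)=6r\epsilon$. If there are fewer than $J/2$ advances, the chosen stay is inaccurate with conditional probability at most $2X/J$. Hence $Q(\text{not good})\le6\mathbb E_QX/J\le C\theta^\alpha$.

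*Step 4: return to $P$.* Tilting occurs only when $H=\ell$, and there are at most $K$ draws. So (4) and (6) give $\mathbb E_QY\le C\theta^\alpha\ell$. Choose $\beta=C\theta^\alpha$ so that $Q(\text{good})\ge1-\beta$ and $\mathbb E_QY\le\beta\ell$. We may assume $\beta\le1/12$. By Jensen's inequality,
$$P(\text{good})\ge\mathbb E_Q[\mathbf 1_{\rm good}\exp(-Y)]\ge Q(\text{good})\exp\Big(-\frac{\mathbb E_QY}{Q(\text{good})}\Big)\ge\exp(-4\beta\ell)=:s.$$
The runs are conditionally independent, and $m_0s(1-s)^{m_0-1}\le1$. By convexity of the exponential, they all fail with probability at most
$$(1-s)^{m_0}\le\frac{\exp(4\beta\ell)-1}{m_0}\le\frac{12\beta\exp(\ell/3)}{m_0}\le36\beta.$$
The last inequality uses $\ell\le1+\ln m$ and $m^{1/3}\le2m_0$. ∎

**Lemma 4 (Guarantee of a Phase).** *Suppose $\theta_j\le1$. Each phase of level $j$ has a variable $W\ge0$, determined by the end of the phase, with $\mathbb E[W^\gamma\mid\text{past}]\le C\theta_j^\gamma$ and the following properties.*

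*(a) A move from $x$ to $x'$ satisfies $f(x)-f(x')\ge(1-W)\,\omega_j\Delta/n$.*

*(b) A reported point $z$ satisfies $\|\nabla f(z)\|\le(105+W)\,\epsilon_j$.*

*Proof.* For a global phase, take $W=\|\hat g-\nabla f(x)\|/\epsilon$. The moment bound follows from (2), and (b) is immediate. A move lowers $f$ by at least $\frac\epsilon L(\|\hat g\|-W\epsilon)-\frac{\epsilon^2}{2L}\ge(1-W)\epsilon^2/L$. Since $\epsilon^2/L=\omega_j\Delta/n$, this is (a).

For a local phase, we first bound the validation error. We have
$$D_i=\int_0^1\big\langle\nabla f(x+t(y_i-x)),\,(x-y_i)/r\big\rangle\,dt,$$
and the integrand is $J\epsilon$-Lipschitz. As $J\le K'$, the midpoint rule errs by at most $\epsilon/4$. By the first inequality in (3), the bias of the corrected gradients, averaged over the midpoints, is at most $\epsilon/2+e_0$. The bias at $y_i'$ is at most $\epsilon+e_0$. So every team estimate errs by at most $\epsilon+e_0+\|\bar\zeta\|$, where $\bar\zeta$ is the average of its $m_0K'$ noise vectors.

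Since $H\le J\ell$ and $\ell^{1/2}\le Cm_0^{1/q}$,
$$\theta\epsilon\ge\sigma K^{-1/q}\ell^{-1/2}\ge\sigma(m_0K)^{-1/q}/C.$$
By (2), both $e_0$ and each $\|\bar\zeta\|$ therefore have $L^\alpha$ norm at most $C\theta\epsilon$.

For each of the $2m_0$ medians, take the $\lceil m_0/2\rceil$-th largest of its teams' values $\|\bar\zeta\|$. Let $e_1$ be the maximum of these numbers. Every median then errs by at most $\epsilon+e_0+e_1$. Given the first two rounds, the teams are independent, and each has $\|\bar\zeta\|>t\epsilon$ with probability at most $\varrho=C(\theta/t)^\alpha$. Thus
$$\Pr(e_1>t\epsilon)\le\min\{1,\,2m_02^{m_0}\varrho^{\lceil m_0/2\rceil}\}\le\min\{1,\,2(16\varrho)^{\lceil m_0/2\rceil}\}\le32\varrho.$$
As $\gamma<\alpha$, integration gives $\mathbb E(e_1/\epsilon)^\gamma\le C\theta^\gamma$.

Set $W_0=(e_0+e_1)/\epsilon$ and $W=W_0+\mathbf 1\{\text{no run is good}\}$. The moment bound follows from the above and Lemma 3. All medians are within $(1+W_0)\epsilon$ of their targets, and $r\epsilon=\omega_j\Delta/n$. This proves (b), and it proves (a) for every move other than the null move.

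Finally, suppose $W<1$. Then some run $i$ is good, and $e_0<\epsilon$. By (3), $D_i\ge4\epsilon$ or $N_i\le102\epsilon$. Hence $\hat D_i\ge2\epsilon$ or $\hat N_i\le104\epsilon$, and the null move is not made. A null move therefore has $W\ge1$, and (a) holds for it too. ∎

### A.3 Proof of Theorem 1

*Rounds.* We have $T<120n$, so $n\ge\log_2(2\bar J)$. There are at most $\log_4\bar J\le n/2$ local levels. Hence $\sum_{j=0}^{\bar\jmath}\omega_j\le4n/3+n/2\le2n$. The knockout takes at most $6n$ rounds, and the total is at most $30n\le T$.

*Reliable levels.* Let $j^*$ be the largest $j\ge0$ with $\epsilon_j\ge44\mathcal R$, and put $j^*=-1$ if there is none. With $\epsilon_{-1}=2\sqrt{L\Delta}$, we have $\epsilon_{j^*}<88\mathcal R$ in both cases. Also $j^*<\bar\jmath$, because
$$\epsilon_{\bar\jmath}^2<\frac{4L\Delta}{n\bar J}\le\frac{480L\Delta}T\max\Big\{\frac4K,\frac\tau L\Big\}\le1920\,\mathcal R^2.$$
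We claim that
$$\nu_j\le11\mathcal R\quad\text{and}\quad\theta_j\le11\mathcal R/\epsilon_j\qquad(0\le j\le j^*).\tag{7}$$
Indeed, $\nu_j/\epsilon_j=(T/n)^{1/q}(\mathcal R_0/\epsilon_j)^{(q+2)/q}\le11\mathcal R/\epsilon_j$. This proves the first bound, and the second at global levels. At a local level, substituting $J=L\Delta/(n\epsilon_j^2)$ gives
$$\theta_j=\min\Big\{(T/n)^{1/q}(\mathcal R_2/\epsilon_j)^{(q+2)/q},\ (T/n)^{1/2}(\mathcal R_3/\epsilon_j)^2\Big\}.$$
At such a level, $(44\mathcal R)^2\le\epsilon_j^2\le L\Delta/(4n)<30\mathcal R_1^2$, so $\mathcal R<\mathcal R_1$. By (1), $\min\{\mathcal R_2,\mathcal R_3\}\le\mathcal R$, and (7) follows.

*Completion within the budget.* Consider Step 2 of Algorithm 1 run without the cap of Step 3. The actual algorithm follows this process until the cap applies. For $0\le j\le j^*$, let $W_{j,s}$ be the variable of Lemma 4 for phase $s$ of level $j$, set to zero if that phase is not run. Put $M_j=\sup_s\frac1s\sum_{k\le s}W_{j,k}$. Lemmas 1 and 4 and (7) give
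$$\Pr(M_j>1/4)\le C(\mathcal R/\epsilon_j)^\gamma.\tag{8}$$
Let $\hat\jmath$ be the largest $j\in\{-1,\dots,j^*\}$ such that $M_i\le1/4$ for all $0\le i\le j$.

Stop after any phase of a level at most $\hat\jmath$, and let $s_j$ count the phases of level $j$ so far. By the rule for ending a level, at least $(s_j-1)/2$ of them are moves. By Lemma 4(a), they lower $f$ in total by at least
$$\frac{\omega_j\Delta}n\Big(\frac{s_j-1}2-\frac{s_j}4\Big)=\frac{\omega_j\Delta\,(s_j-2)}{4n}.$$
The total decrease is at most $\Delta$, so $\sum_j\omega_js_j\le4n+2\sum_j\omega_j\le8n$. A phase costs at most $3\omega_j$ rounds. Thus all levels up to $\hat\jmath$ end within $24n$ rounds, and the actual algorithm completes them.

*The output.* If $\hat\jmath\ge0$, reports make up at least half of level $\hat\jmath$. By Lemma 4(b), their average gradient norm is at most $(105+2M_{\hat\jmath})\epsilon_{\hat\jmath}\le106\epsilon_{\hat\jmath}$. If $\hat\jmath=-1$, then $\|\nabla f(z_{-1})\|\le\sqrt{2L\Delta}\le\epsilon_{-1}$. The random choices of the $z_j$ do not affect the trajectory. So (8) and $\gamma>1$ give
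$$\mathbb E\|\nabla f(z_{\hat\jmath})\|\le106\,\mathbb E\epsilon_{\hat\jmath}\le106\Big(\epsilon_{j^*}+\sum_{j=0}^{j^*}2\epsilon_j\cdot C(\mathcal R/\epsilon_j)^\gamma\Big)\le C\mathcal R.$$
By Lemma 2, the knockout adds at most $\sum_{i\le j^*}\mathbb EE_i$. Since $\omega_i\ge n4^{-i}$ for $i\ge0$ and $\nu_i$ grows geometrically, this sum is at most $C\nu_{\max\{j^*,0\}}$. Now use (7) if $j^*\ge0$, and $\nu_0\le11\sigma(mKT)^{-1/q}$ otherwise.

The last sentence of the theorem follows from $\sigma(mKT)^{-1/q}=\mathcal R_0(\mathcal R_0^2/(L\Delta))^{1/q}$. ∎

### A.4 Proofs of the corollaries

*Proof of Corollary 1.* Run $k$ independent copies with $\lfloor T/(2k)\rfloor$ rounds each. At each output, form $2k-1$ estimates of the gradient with $\lfloor T/(4k^2)\rfloor$ rounds each, and take the median of their norms. Return the output with the smallest median. This uses at most $T$ rounds.

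By Theorem 1 and (2), the expected gradient norm of each output and the conditional expected error of each estimate are at most $A=Ck\mathcal R$. By Markov's inequality and independence, all $k$ gradient norms exceed $2uA$ with probability at most $(2u)^{-k}$. Some median errs by more than $16uA$ with probability at most $k2^{2k-1}(16u)^{-k}\le u^{-k}/2$. Outside these events, the returned point has gradient norm at most $34uA$. ∎

*Proof of Corollary 2.* For each $k\ge1$ with $T_k=\lfloor2^{-k}T/3\rfloor\ge120$, run ClipSelect for $T_k$ rounds with the guesses $(2^k,2^k,2^{k+1})$ for $(L,\Delta,\tau)$. Then run a knockout on the outputs, indexed by $k$, with budgets $T_k$. This takes at most $3\sum_kT_k\le T$ rounds.

Let $k^*$ be the least $k\ge1$ with $2^k\ge\max\{L,\Delta\}$. For $T\ge360\cdot2^{k^*}$, copy $k^*$ is run, its guesses satisfy Assumptions 1 and 3, and its $\bar J$ equals $1$. Theorem 1 gives the claimed bound for its output. By Lemma 2, the knockout adds at most $\sum_{k\le k^*}4\sigma(mKT_k)^{-1/q}=\mathcal O((mKT)^{-1/q})$. ∎

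## Appendix B: Proof of the lower bound

Notation introduced in this appendix is independent of Appendix A. All constants here are absolute.

### B.1 A chain of blocks

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Let $\Phi(t)=1+\tanh t$. Take integers $N,b\ge1$ and an injection $\pi:[N]\times[b]\to[d]$. We call $(k,l)$ a *label* and $\{k\}\times[b]$ *block $k$*. For $x\in\mathbb R^d$, put $t_{k,l}=\sqrt b\,x_{\pi(k,l)}$ and
$$a_k=\frac1b\sum_l\psi(t_{k,l}),\qquad \Gamma_0=1,\qquad\Gamma_k=\psi(2a_k),$$
$$F_{k,l}=-\Gamma_{k-1}\Phi(t_{k,l}),\qquad F_k=\frac1b\sum_lF_{k,l}.$$
We call $F_k$ *link $k$*. It takes values in $[-2,0]$, depends only on blocks $k-1$ and $k$, and is nonincreasing in every coordinate. For $k\ge2$, it vanishes together with its gradient when $a_{k-1}\le1/4$.

For $\phi\in\{\psi,\Phi\}$, consider the function $\frac1b\sum_l\phi(t_{k,l})$. Its gradient has norm at most $\sup|\phi'|$, and its Hessian has operator norm at most $\sup|\phi''|$. The inner product of its gradient with $x$ is at most $\sup_t|t\phi'(t)|$ in absolute value. Hence there is an absolute $C_0\ge1$ with
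$$\|\nabla F_k\|,\ \ \|\nabla^2F_k\|,\ \ |\langle x,\nabla F_k\rangle|\le C_0,\qquad\|\nabla F_{k,l}\|\le C_0\sqrt b.$$

Put $\rho=50C_0N$ and $\chi(x)=1-\psi(\|x\|/(2\rho))$. Let $F^{\rm o}$ and $F^{\rm e}$ be the sums of the odd and even links, and let $F=F^{\rm o}+F^{\rm e}$. Define
$$V(x)=\frac12\sum_{j=1}^d\min\{x_j,0\}^2+\frac1{10}\sqrt{1+\|x\|^2},\qquad h=V+\chi F.$$
Neither $V$ nor $\chi$ depends on $\pi$.

**Lemma 5 (Properties of the Chain).** *There is an absolute $L_0\ge1$ such that:*

*(a) For $|s|,|s'|\le3$, both $\chi\cdot(sF^{\rm o}+s'F^{\rm e})$ and its sum with $V$ have $L_0$-Lipschitz gradients.*

*(b) $h(0)-\inf h\le2N$.*

*(c) If $\|x\|\ge\rho$ or $a_N<1/2$, then $\|\nabla h(x)\|\ge1/20$.*

*Proof.* (a) Links of equal parity use disjoint coordinates. So $F^{\rm o}$ and $F^{\rm e}$ have absolute value at most $2N$, gradient norm at most $C_0\sqrt N$, and Hessian norm at most $C_0$. Also $\|\nabla\chi\|=\mathcal O(1/\rho)$, $\|\nabla^2\chi\|=\mathcal O(1/\rho^2)$, and $\nabla V$ is $1.1$-Lipschitz. The product rule gives the claim.

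(b) The function $V$ is minimized at $0$, and $-2N\le\chi F\le0$.

(c) If $\|x\|\ge\rho$, we use $F\langle x,\nabla\chi\rangle\ge0$ to get
$$\langle x,\nabla h\rangle\ge\frac{\|x\|}{10\sqrt2}-C_0N\ge\frac{\|x\|}{20}.$$
Otherwise $\chi=1$ near $x$. Let $k$ be the first index with $a_k<1/2$. Then $\Gamma_{k-1}=1$, and more than $b/2$ labels of block $k$ have $t=t_{k,l}<1$. At each of them, the partial derivative of $F+\frac12\sum_j\min\{x_j,0\}^2$ is at most
$$-\big(\Phi'(t)+\max\{-t,0\}\big)/\sqrt b\le-0.4/\sqrt b.$$
The remaining term of $V$ has gradient norm at most $0.1$. So $\|\nabla h\|\ge0.4/\sqrt2-0.1>1/20$. ∎

We now define the oracle. Let $\kappa(x)$ be the largest $k\in[N]$ such that $k=1$ or $a_{k-1}>1/4$. For $p\in(0,1]$, draw $z\sim\mathrm{Bernoulli}(p)$ and an independent uniform $l\in[b]$, and return
$$g(x;z,l)=\nabla V(x)+\sum_{k<\kappa(x)}\nabla(\chi F_k)(x)+\frac zp\,\nabla(\chi F_{k,l})(x)\Big|_{k=\kappa(x)}.\tag{9}$$
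Links beyond $\kappa(x)$ vanish at $x$ together with their gradients, so $g$ is unbiased for $\nabla h$. Its noise has $L^\alpha$ norm at most $\sigma_0\sqrt b\,p^{-1/q}$ for an absolute $\sigma_0\ge1$. The noise is zero if $b=p=1$.

### B.2 Progress of a randomized algorithm

Let $b'=\lceil b/4\rceil$, and let $S$ be the maximum of $m$ independent $\mathrm{Binomial}(K,p)$ variables.

**Lemma 6 (Limited Progress).** *For large enough $d$, every algorithm has $\mathbb E\|\nabla h(\hat x)\|\ge1/80$ for some $\pi$, in each of the following settings.*

*(i) All clients have objective $h$ and oracle (9), and $N\ge2T\,\mathbb E\lceil S/b'\rceil$.*

*(ii) We have $m\ge2$, $b=1$ and $N=2T$, and gradients are exact. With $m'=\lfloor m/2\rfloor$, the first $m'$ clients have objective $V+\frac m{m'}\chi F^{\rm o}$, and the others have $V+\frac m{m-m'}\chi F^{\rm e}$.*

*Proof.* Choose $\pi$ uniformly at random. We may assume that every client makes exactly $K$ queries per round.

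(i) Call a query a *success* if $z=1$. We define sets of *known* labels from the variables $(z,l)$ alone, ignoring blocks beyond $N$. At the start of round $t$, every client knows blocks $1,\dots,k_t$, where $k_1=0$. Suppose a client's completely known blocks are $1,\dots,k$. A success with index $l$ makes the label $(k+1,l)$ known to it. After every $b'$ successes in the round, the whole of block $k+1$ becomes known to it, and $k$ increases by one.

Let $S_t$ be the largest number of successes of a client in round $t$, and set $k_{t+1}=k_t+\lceil S_t/b'\rceil$. Then everything known to any client in round $t$ is known to all clients in round $t+1$. For the output, the known blocks are $1,\dots,k_{T+1}$.

Consider an *idealized* interaction, in which $\kappa(x)$ is maximized only over indices at most $k+1$, with $k$ the client's count before the query. By (9), the answer to a given query then depends on $\pi$ only through the labels known after that query. Fix the algorithm's randomness and all $(z,l)$. By induction, each idealized query, and the output, depends on $\pi$ only through the labels known before it.

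Call such a point $x$ *irregular* if $\|x\|<2\rho$ and some unknown label has $t_{k',l'}>1/2$. A point with $\|x\|<2\rho$ has at most $16\rho^2b$ coordinates above $1/(2\sqrt b)$. Given $\pi$ on the known labels, the image of each unknown label is uniform on at least $d-Nb$ coordinates. So the probability that some query or the output is irregular is at most
$$(mKT+1)\,\frac{16\rho^2Nb^2}{d-Nb},$$
which is at most $1/4$ for large $d$.

At a regular query the real and idealized answers agree. Indeed, if $\|x\|\ge2\rho$, both equal $\nabla V(x)$. Otherwise, at most $b'-1<b/4$ labels beyond block $k$ are known. Hence $a_{k'}<1/4$ for all $k'>k$, and $\kappa(x)\le k+1$. The two interactions therefore coincide when no point is irregular.

By Markov's inequality, $k_{T+1}<N$ with probability at least $1/2$. So with probability at least $1/4$, the real output has $\|\hat x\|\ge2\rho$ or $a_N=0$. Apply Lemma 5(c), and fix a $\pi$ that is at least as bad as the average.

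(ii) The objectives average to $h$. Throughout round $t$, let a client know blocks $1,\dots,k$, where $k\in\{t-1,t\}$ is chosen so that its objective does not contain link $k+1$. Its idealized oracle drops all links beyond $k$, so it depends only on known labels. At a regular query with $\|x\|<2\rho$, the links beyond $k+1$ vanish with their gradients, and the idealized answer is exact. For the output, the known blocks are $1,\dots,T$, and $T<N$. The rest of the argument is unchanged. ∎

### B.3 Proof of Theorem 2

Take $x_1=0$. For $0<L'\le L$, put $\varepsilon=\sqrt{L'\Delta/(2L_0N)}$. Replace each client objective $h_i$ of Lemma 6 by
$$f_i(x)=\frac{L_0\varepsilon^2}{L'}\,h_i\Big(\frac{L'x}{L_0\varepsilon}\Big),$$
and scale its oracle accordingly. Gradients are multiplied by $\varepsilon$. By Lemma 5, each $\nabla f_i$ is $L'$-Lipschitz and the initial gap is at most $\Delta$. The difference $\nabla f_i-\nabla f$ is zero in setting (i) and $L'$-Lipschitz in setting (ii). Lemma 6 gives $\mathbb E\|\nabla f(\hat x)\|\ge\varepsilon/80$. Assumption 2 holds if the oracle is exact, or if
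$$\sigma_0\,\varepsilon\sqrt b\,p^{-1/q}\le\sigma.\tag{10}$$
We make four choices of parameters.

*1) Heterogeneity.* If $\tau>0$, use setting (ii) with $L'=\tau/2$. This gives $\Omega(\sqrt{\tau\Delta/T})$.

*2) Sequential depth.* Use setting (i) with $L'=L$, $b=p=1$ and $N=2KT$. This gives $\Omega(\sqrt{L\Delta/(KT)})$.

The remaining terms vanish if $\sigma=0$, so assume $\sigma>0$. We use setting (i) with $L'=L$. Put $c_0=1/(6\sigma_0)$. For a target $0<R\le\sqrt{L\Delta}$, take $N=\lceil L\Delta/(c_0R)^2\rceil$. Then
$$c_0R/(2\sqrt{L_0})\le\varepsilon\le c_0R.$$
We obtain the bound $\Omega(R)$ once we check (10) and the condition on $N$ in Lemma 6(i).

*3) Sample size.* Let $R=\min\{\mathcal R_0,\sqrt{L\Delta}\}$, $b=1$ and $p=\min\{1,N/(2mKT)\}$. Then $2T\,\mathbb ES\le2TmKp\le N$. If $p=1$, the oracle is exact. Otherwise $1/p\le2mKTR^2/(L\Delta)$, and the left side of (10) is at most
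$$\frac{2^{1/q}}6\Big(\frac{mKT\,R^{q+2}}{L\Delta}\Big)^{1/q}\le\sigma.$$

*4) Local progress.* Let $R=\min\{\mathcal R_1,\mathcal R_2,\mathcal R_3\}$ and $J=L\Delta/(TR^2)\ge1$. If $J\ge K$, the second choice already gives $\Omega(R)$. Otherwise put
$$H=\max\{J,\ell\}\le K,\qquad p=H/K,\qquad b=\lceil H/J\rceil\le2H/J.$$
Jensen's inequality gives $\mathbb ES\le\ln\big(m(1+(\mathrm e-1)p)^K\big)\le\ln m+2H$. Also $S\le K$. Together these give $\mathbb ES\le3H$. Hence $\mathbb E\lceil S/b'\rceil\le1+12H/b\le13J$. As $N\ge36JT$, the condition on $N$ holds.

The left side of (10) is at most $U=R\sqrt{H/J}\,(K/H)^{1/q}$. Substituting the value of $J$ gives
$$U=\sigma(R/\mathcal R_2)^{(q+2)/q}\ \text{ if }H=J,\qquad U=\sigma(R/\mathcal R_3)^2\ \text{ if }H=\ell.$$
In both cases $U\le\sigma$.

Finally,
$$\min\{\mathcal R,\sqrt{L\Delta}\}\le\sqrt{\frac{\tau\Delta}T}+\sqrt{\frac{L\Delta}{KT}}+\min\{\mathcal R_0,\sqrt{L\Delta}\}+\min\{\mathcal R_1,\mathcal R_2,\mathcal R_3\}.$$
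The instance for the largest of these four terms proves the theorem. ∎
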